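# Kernel ridgeless regression without atomic memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analyses of lock-free optimization assume that a single number is read and written atomically. AsyncEigenPro gives each coefficient one writer, and was proposed as a kernel solver that needs no such assumption. We show that single ownership is not enough. Reads that miss the Nyström correction can limit the stable learning rates to the unpreconditioned scale. Reads that mix the bits of two binary words can prevent convergence however small the learning rate is.

We then remove both obstructions by keeping the correction out of shared memory and storing the coefficients in Gray code. An adaptive adversary may choose every bit of every read from recently written values. We assume bounded latency, a balanced processor order fixed in advance, batches drawn after the read, and exact local arithmetic. The iteration then converges linearly, up to a rounding term that decays exponentially in the word length. Its learning rate is within a constant factor of the synchronous one. The proof rests on a dimension-free inequality for sums of independent vectors with adapted coefficients and arbitrary signs.

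## 1 Introduction

Let $k$ be a kernel with RKHS $\mathcal H$, and let $(x_i,y_i)_{i=1}^n$ be data whose kernel matrix $K$ is positive definite. The interpolant of least norm is

$$f^*=\sum_{i=1}^n\alpha_i^*k(x_i,\cdot),\qquad K\alpha^*=y. \tag{1}$$

Write $\lambda_1\ge\dots\ge\lambda_n>0$ for the eigenvalues of $K/n$.

Giri, Belkin and Pandit [10] solve (1) on $G$ processors that share $\alpha$ and write to disjoint parts of it. They remark that atomic writes are then unnecessary, even for one coordinate. Disjointness does rule out collisions between two writers. A reader, however, can still meet a write in progress and obtain a number that nobody wrote. We ask whether the problem can be solved at the preconditioned rate on memory that offers no atomicity at all.

### 1.1 Main contributions

**Two obstructions:** Suppose processors take turns and each read misses the preceding Nyström correction with probability $p$. For generic targets and any preconditioners, the learning rates at which AsyncEigenPro is bounded in mean square have total length at most $4/(\sqrt p\,\lambda_\circ)$. Here $\lambda_\circ\approx\lambda_1$ for large i.i.d. samples (Theorem 1). Separately, torn binary words can trap a two-point problem away from its solution (Theorem 2).

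**GrayEigenPro:** We give a variant that uses no locks, retries or version counters. It stores one fixed-point word per coefficient, with no redundant bits.

**Convergence analysis:** Under the assumptions in the abstract, this variant tolerates adversarial bit-level tearing. Its learning rate is within a factor 7 of the synchronous prescription for the same number of samples in flight (Theorem 3). No logarithm of $n$ or of the latency is lost. A version with one coefficient vector per processor also tolerates an adaptively chosen processor order (Corollary 3).

Table 1: What happens under each kind of tearing

| Shared state | Atomic words, torn vector | Torn words |
|---|---|---|
| Batch and Nyström writes [10] | Small stable range (Theorem 1) | Includes the previous case |
| Batch writes only, binary | Converges (Proposition 2) | Can be trapped (Theorem 2) |
| Batch writes only, Gray code | Converges (Theorem 3) | Converges (Theorem 3) |

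### 1.2 Prior work

**Asynchronous optimization:** Hogwild! [19] and its successors [2, 3, 15, 16] allow different coordinates of a read to have different ages, but treat each coordinate as indivisible. We know of no earlier convergence rate without that assumption.

For a positive definite system $A$ with unit diagonal, Carson and Ma [6] obtain the serial rate in shared memory for latency $O(n/\|A\|_\infty)$. Their visibility schedule is independent of the samples. Cheung, Cole and Tao [7] reach latency $O(\sqrt n/\max_i\|A_{i,:}\|_2)$. Our Proposition 2 reaches $O(n/\lambda_{\max}(A))$, which is at least as large as both, with adaptively corrupted reads. Unlike [7], it requires a smooth objective and a read that precedes the draw of the batch. That ordering comes from [12] and is natural for kernels, where every iteration reads the whole vector.

**Weak registers and codes:** Consistent registers can be built from weaker ones using extra storage and a prescribed order of accesses [11, 17]. We assume no order among accesses to different bits. Gray codes are the classical way to read a counter that moves by one, and they are used to contain metastability in circuits [9]. Bund, Lenzen and Medina [5] study codes whose mixtures decode inside the original interval. Requiring this for all intervals forces unary length. We allow a proportional error instead, which the reflected code achieves for elementary reasons.

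**EigenPro:** Ma and Belkin [14] interpret preconditioning as a change of kernel, and we use that form of their iteration. The synchronous learning rate and critical batch size are due to [13]. The accuracy of the Nyström preconditioner is studied in [1].

**Barrier arguments:** Lemma 2 adapts the barrier method of Batson, Spielman and Srivastava [4], in the online form of Cohen, Musco and Pachocki [8]. We run the barrier backward in time, which is what permits adapted coefficients.

## 2 EigenPro on non-atomic memory

### 2.1 Background on AsyncEigenPro

The indices are split into shards $\mathcal D_1,\dots,\mathcal D_G$ of size $N=n/G$. Let $Q_r$ be the coordinate projection onto $\mathcal D_r$, and let $\mathbf 1_i$ be the $i$th basis vector.

Take a Nyström set of $s$ indices and a level $q<s$. Let $(s\lambda_j^{(s)},e_j)$ be the eigenpairs of the corresponding submatrix of $K$, in decreasing order. The $e_j$ are unit vectors, padded with zeros. Put

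$$\theta=\lambda^{(s)}_{q+1},\qquad M=\sum_{j\le q}\Big(1-\frac{\theta}{\lambda_j^{(s)}}\Big)\frac{e_je_j^\top}{s\lambda_j^{(s)}},\qquad P=I-MK. \tag{2}$$

In [10], processor $r$ builds $P_r=I-M_rK$ from its own set $\mathsf{nys}_r\subset\mathcal D_r$. In iteration $t$, processor $r_t$ reads a vector $\hat\alpha_t$ and draws $i_1,\dots,i_m$ independently and uniformly from its shard. It then applies

$$\alpha_{t+1}=\alpha_t-\frac\eta m P_{r_t}\sum_{j=1}^m(K\hat\alpha_t-y)_{i_j}\mathbf 1_{i_j},\qquad \alpha_0=\hat\alpha_0=0. \tag{3}$$

This takes two writes: a gradient step on the batch, and a correction on $\mathsf{nys}_{r_t}$. The correction cancels most of the step along the top eigenfunctions. That cancellation is what allows $\eta$ to be of order $1/\theta$ rather than $1/\lambda_1$.

### 2.2 Torn vectors

In this subsection words are atomic and exact. Let $Q^\circ$ project onto the indices outside all the Nyström sets. Call a read *split* if

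$$\hat\alpha_{t+1}=\alpha_t+Q^\circ(\alpha_{t+1}-\alpha_t).$$

Such a read sees the preceding update everywhere except on the Nyström coordinates. It is an inconsistent read of latency 1 in the sense of [10, Definition 4]. With $\rho$ denoting spectral radius, define

$$T_r=\frac1NQ^\circ Q_rK,\qquad \lambda_\circ=\rho(T_G\cdots T_1)^{1/G}.$$

**Theorem 1 (Split reads).** *Let $G\ge2$ processors run (3) in cyclic order, with any batch size. Let $M_r$ be any fixed matrices whose nonzero rows lie in $\mathsf{nys}_r$, and suppose $\lambda_\circ>0$. Suppose each read is split with probability $p\in(0,1]$, independently of everything else, and is exact otherwise. Then, for every $y$ outside a proper subspace,*

$$\operatorname{Leb}\Big\{\eta>0:\ \sup_t\mathbb E\|\alpha_t-\alpha^*\|^2<\infty\Big\}\le\frac4{\sqrt p\,\lambda_\circ}.$$

Proof in Appendix A.3.

**Remark 1 (Size of $\lambda_\circ$).** Take a bounded continuous kernel and i.i.d. data, with shards and Nyström sets chosen independently of the data. If $G$ is fixed and $s/N\to0$, then $\lambda_\circ$ tends to the top eigenvalue of the population covariance operator (Appendix A.3). Plain gradient descent is stable on $(0,2/\lambda_1)$. So preconditioning lengthens the stable range by a factor of at most about $2/\sqrt p$, whatever the level $q$.

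Taking $p=1$ shows that the range of learning rates in [10, Theorem 1] cannot be valid once its length exceeds $4/\lambda_\circ$. For $p<1$, the unbounded second moment may come from rare runs of split reads.

### 2.3 Torn words

We now model the memory itself. The owner of a coefficient $a_i$ keeps its exact value privately. It publishes the integer $\lfloor a_i/h\rfloor$ as a string of bits, where $h>0$ is the resolution. A reader decodes the words of the other processors and multiplies by $h$. For its own coefficients it uses the private values.

**Definition 1 (Mixture).** Fix an encoding of numbers by bit strings. A *mixture* of a finite set $X$ is a string that agrees, in each position, with the encoding of some element of $X$. The element may change from one position to the next.

**Definition 2 (Latency $\tau$).** Each iteration finishes its read before drawing its batch, and iterations are numbered in the order of these draws. Let $a_t$ be the coefficient vector after updates $0,\dots,t-1$, with $a_\ell=a_0$ for $\ell<0$. The latency is at most $\tau$ if the word $i$ read in iteration $t$ is a mixture of

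$$\{\lfloor a_{\ell,i}/h\rfloor:\ t-\tau\le\ell\le t\}.$$

An adversary chooses the mixtures as any function of the batches $0,\dots,t-1$.

Thus a bit that has not changed recently is read correctly, and any other bit is arbitrary. Stale and inconsistent reads of atomic words are special cases.

Ordinary binary fails in this model, even without a preconditioner. A step from $0111$ to $1000$ can be read as any four-bit number.

**Theorem 2 (Carries trap the iteration).** *Let $n=G=2$, $m=1$, $q=0$, and*

$$K=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \alpha^*=(z,z).$$

*Let the processors alternate, publishing their words in ordinary binary. For almost every $z>0$ there is $\delta>0$ with the following property. For every $\eta\in(0,1/2]$ and every power of two $h\le\eta\delta$, some choice of mixtures with latency 1 gives*

$$\limsup_t\|\alpha_t-\alpha^*\|_\infty\ge\delta.$$

Proof in Appendix A.4. The error $\delta$ depends on neither $\eta$ nor $h$. For example, $z=65/64$ gives $\delta=1/64$.

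## 3 GrayEigenPro

We make one change for each obstruction.

**The correction is not written.** All processors use the same Nyström set. We write $\alpha=Pa$ and keep only $a$ in shared memory. The residual is then

$$K\alpha-y=Aa-y,\qquad A:=K-KMK.$$

The matrix $A$ is the Gram matrix of the modified kernel of [14], and it is positive definite (Lemma 3). An update of $a$ touches only the batch, so ownership is preserved even though the Nyström set is shared.

Factor $KMK=UU^\top$ with $U\in\mathbb R^{n\times q}$. Computing $U$ takes $ns$ kernel evaluations, once. Using it adds $O(nq)$ operations to the $mn$ kernel evaluations of each iteration.

**Words are written in Gray code.** Let $u_j(x)=\lfloor x/2^j\rfloor\bmod2$ be the two's complement digits of an integer $x$. Its Gray code consists of the sign bit $\mathbb 1[x<0]$ and the bits $u_j(x)\oplus u_{j+1}(x)$ for $j\ge0$. For $-2^{b-1}\le x<2^{b-1}$, only the sign and the lowest $b-1$ bits can be nonzero. On $b$-bit words, encoding is one shift and one exclusive or.

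**Definition 3 (Overshoot).** An encoding, together with its decoder, has *overshoot at most $\omega$* if every mixture of every finite set $X$ decodes to within $\omega\operatorname{diam}X$ of the interval $[\min X,\max X]$.

**Lemma 1.** *The Gray code has overshoot at most 2.*

Fixed point is a deliberate choice, because bounded overshoot costs bits in proportion to the logarithm of the dynamic range.

**Proposition 1.** *Suppose a $b$-bit encoding with overshoot at most $\omega$ represents $0$ and positive numbers $x_1,\dots,x_J$ with $x_{j+1}>(1+\omega)x_j$. Then $b\ge J$. In particular, every 64-bit encoding of the double-precision numbers has overshoot at least $2^{32}-1$.*

Proofs in Appendix A.2. Proposition 1 uses mixtures of many values, and says nothing about mixtures of only two.

**Algorithm 1** GrayEigenPro

> **Require:** shards $\mathcal D_r$, batch size $m$, learning rate $\eta$, resolution $h$
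>
> `Setup`
> Compute $M$ and $U$ from one Nyström set. Set $a=0$ and clear all words.
>
> `Iteration` (each processor $r$ repeats the following, without waiting)
> 1. Form $\hat a$ from the shared words and the private coefficients.
> 2. Draw $i_1,\dots,i_m$ independently and uniformly from $\mathcal D_r$.
> 3. For each $j$, subtract $\frac\eta m(K\hat a-UU^\top\hat a-y)_{i_j}$ from the private value $a_{i_j}$.
> 4. For each $j$, publish the Gray code of $\lfloor a_{i_j}/h\rfloor$.
>
> **Output:** $f=\sum_i(Pa)_ik(x_i,\cdot)$, using the private values.

## 4 Convergence of GrayEigenPro

Put $w=\tau+1$, $a^*=A^{-1}y$ and $\|v\|_A^2=v^\top Av$. The relevant constants are

$$\beta=\max_iA_{ii},\qquad L=\max_r\frac{\|Q_rAQ_r\|}N,\qquad \mu=\frac{\lambda_{\min}(A)}n. \tag{4}$$

**Definition 4 (Balance).** For $\varphi\in(0,1]$, the order $(r_t)$ is *$\varphi$-balanced* if every processor performs at least $\varphi w/G$ of any $w$ consecutive iterations.

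The cyclic order has $\varphi=1$ when $G$ divides $w$.

**Theorem 3 (Convergence with torn words).** *Run Algorithm 1 with latency at most $\tau$, in a $\varphi$-balanced order fixed in advance. If*

$$\eta\le\frac{m}{7(\beta+wmL)}, \tag{5}$$

*then, for every adversary in Definition 2 and every $T\ge0$,*

$$\mathbb E\|f_T-f^*\|_{\mathcal H}^2\le\mathbb E\|a_T-a^*\|_A^2\le2e^{-\eta\varphi\mu T/3}\|a^*\|_A^2+\frac{80\,n^2L^2h^2}{\varphi\mu}. \tag{6}$$

Proof in Appendix A.1. The last term is due to rounding and vanishes with $h$. Latency and tearing leave no other error floor.

**Remark 2 (Why a new inequality is needed).** Lemma 1 bounds the size of a read error but not its sign. The error depends on the values written, so the martingale cancellation available for sample-independent delays is lost. The triangle inequality would give up the parallel speedup. Bounding the Gram matrix of the samples in flight in operator norm can lose a nearly logarithmic factor. The next lemma avoids both losses.

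**Lemma 2 (Adapted sums with arbitrary signs).** *Let $(\mathcal F_j)$ be a filtration. For $1\le j\le J$, let $\psi_j\in\mathbb R^d$ be $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Assume $\|\psi_j\|^2\le\beta$ and $\mathbb E\psi_j\psi_j^\top\preceq LI$, with $\beta,L>0$. Then, for any $\mathcal F_j$-measurable real $\gamma_j$,*

$$\mathbb E\max_{\sigma\in[-1,1]^J}\Big\|\sum_j\sigma_j\gamma_j\psi_j\Big\|^2\le\big(\sqrt\beta+\sqrt{JL}\big)^2\sum_j\mathbb E\gamma_j^2.$$

Proof in Appendix A.2. The constant has the right order. If $\psi_j$ is uniform on $\{\sqrt\beta\,\mathbf 1_i\}_{i\le d}$ and $\gamma_j=1$, then $L=\beta/d$, and no constant below $\beta+(J-1)L$ works.

### 4.1 Choosing the hyperparameters

**Corollary 1 (Iterations and word length).** *In the setting of Theorem 3, let $y\ne0$ and $\epsilon,\delta\in(0,1)$. Take*

$$h=\frac{\sqrt{\epsilon\varphi\mu}\,\|a^*\|_A}{13nL},\qquad T=\Big\lceil\frac{3\ln(4/\epsilon)}{\eta\varphi\mu}\Big\rceil.$$

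*Then $\mathbb E\|a_T-a^*\|_A^2\le\epsilon\|a^*\|_A^2$. With probability at least $1-\delta$, the whole run fits in words of*

$$b=7+\Big\lceil\log_2\Big(\frac L\mu\sqrt{\frac{nT}{\epsilon\delta\varphi}}\Big)\Big\rceil\ \text{bits}.$$

Let $C_r$ and $\hat C$ be the averages of $k(x_i,\cdot)\otimes k(x_i,\cdot)$ over $\mathcal D_r$ and over the Nyström set, respectively.

**Corollary 2 (The preconditioned rate).** *Assume also that $\max_r\|C_r-\hat C\|\le\theta$. Then $L\le2\theta$ and $\mu\ge\lambda_n/3$. With $\eta=m/(7(\beta+2wm\theta))$, the number of samples processed in Corollary 1 satisfies*

$$Tm\le m+63\,\frac{\beta+2wm\theta}{\varphi\lambda_n}\ln\frac4\epsilon. \tag{7}$$

Proofs in Appendix A.5, which also gives a Nyström sample size sufficient for the added hypothesis when the data are i.i.d.

### 4.2 Adding processors

Suppose $\tau=O(G)$ and $\varphi$ is bounded below. Then the work bound (7) stays within a constant factor of its serial value as long as $Gm=O(\beta/\theta)$. This is the critical batch size of synchronous EigenPro [13, 14]. So the linear speedup guarantee extends over the same range, up to constants.

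**Remark 3 (The learning rate has the right order).** Let memory be exact and atomic, and let $w=G$. Let the processors work in rounds, all reading the same snapshot. The mean error is multiplied by $I-\eta GA/n$ in each round, so stability requires $\eta\le2n/(G\lambda_{\max}(A))$.

Now put $\beta_-=\min_iA_{ii}$ and $g=Aa-y$. Keeping only the linear term and the variance, a round changes $\|a-a^*\|_A^2$ in expectation by at least

$$\eta\Big(\frac{\eta(\beta_--L)}m-2\Big)\frac{\|g\|^2}N.$$

So stability also requires $\eta(\beta_--L)\le2m$. When $\beta_-\asymp\beta$ and $\lambda_{\max}(A)/n\asymp L$, these two conditions match (5) up to a constant.

The assumption on the order can be removed at the cost of $Gn$ shared words.

**Corollary 3 (Adaptive order).** *Let each processor sample from all $n$ points and own a full vector $a^{(r)}\in\mathbb R^n$, published in Gray code. Let readers use $a=\sum_ra^{(r)}$. Suppose the latency is at most $\tau$, and the adversary chooses both the mixtures and $r_t$ from the earlier batches. Then Theorem 3 holds with $L=\lambda_{\max}(A)/n$, with $\varphi=1$, and with $Gh$ in place of $h$.*

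Proof in Appendix A.5.

**Remark 4 (Scope).** We report no experiments. Definition 2 is a worst-case model, and on hardware with atomic words only the obstruction of Theorem 1 arises. Theorem 3 is proved for a shared Nyström set, not for the separate preconditioners of [10].

## A Proofs

Absolute values and inequalities between vectors are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\Delta_t=a_{t+1}-a_t$, with $\Delta_t=0$ for $t<0$. The map $\Phi:\mathbb R^n\to\mathcal H$ is $\Phi v=\sum_iv_ik(x_i,\cdot)$, so that $K=\Phi^*\Phi$.

### A.1 Proof of Theorem 3

Let $X$ be the set of integers mixed in the read of word $i$ at iteration $t$. It contains $\lfloor a_{t,i}/h\rfloor$, and

$$\operatorname{diam}X\le1+h^{-1}\sum_{\ell=t-\tau}^{t-1}|\Delta_{\ell,i}|.$$

By Lemma 1, the decoded integer is within $3\operatorname{diam}X$ of $\lfloor a_{t,i}/h\rfloor$. Adding the rounding error gives

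$$|\hat a_t-a_t|\le3\sum_{\ell=t-\tau}^{t-1}|\Delta_\ell|+4h\mathbf 1. \tag{8}$$

Apply Proposition 2 below with $F(a)=\frac12\|a-a^*\|_A^2$, $c=3$ and $h'=4h$. This gives the second inequality in (6). The first is part of Lemma 3. $\square$

### A.2 Supporting results

The next proposition uses neither the kernel nor the encoding. Its proof follows the perturbed iterate approach [15], with a weighted sum of past steps in the Lyapunov function as in [21]. The new ingredient is Lemma 2.

**Proposition 2 (Adaptively corrupted reads).** *Let $A\succ0$, with $\beta$ and $L$ as in (4). Let $F\ge0$ be twice continuously differentiable, with $-A\preceq\nabla^2F\preceq A$ and $\|\nabla F\|^2\ge2n\mu F$ for some $0<\mu\le L$. In a fixed $\varphi$-balanced order, let*

$$\Delta_t=-\frac\eta m\sum_{j=1}^m\partial_{i_j}F(\hat a_t)\mathbf 1_{i_j},$$

*where the $i_j$ are fresh independent uniform samples from $\mathcal D_{r_t}$. Suppose $\hat a_t$ is a function of the earlier batches and, for constants $c\ge2$ and $h'\ge0$,*

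$$|\hat a_t-a_t|\le c\sum_{\ell=t-\tau}^{t-1}|\Delta_\ell|+h'\mathbf 1.$$

*If $\eta(\beta/m+wL)\le\chi:=1/(2c+1)$, then $V_t:=2\mathbb EF(a_t)$ satisfies*

$$V_T\le2e^{-\eta\varphi\mu T/3}V_0+\frac{5n^2L^2h'^2}{\varphi\mu}.$$

*Proof.* Write $g_t=\nabla F(a_t)$ and $\hat g_t=\nabla F(\hat a_t)$. Put

$$|v|_r^2=\frac{\|Q_rv\|^2}N,\qquad \Gamma_t=\mathbb E|g_t|_{r_t}^2,\qquad \hat\Gamma_t=\mathbb E|\hat g_t|_{r_t}^2,$$

with $\hat\Gamma_t=0$ for $t<0$. By induction each iterate is bounded, so all expectations are finite.

We have $A^{1/2}Q_rA^{1/2}\preceq NLI$, and summing over $r$ gives $A\preceq nLI$. Also $\nabla F(a)-\nabla F(a')=A^{1/2}BA^{1/2}(a-a')$ for some $B$ with $\|B\|\le1$. Hence

$$|\nabla F(a)-\nabla F(a')|_r^2\le L\|a-a'\|_A^2. \tag{9}$$

*Step 1: vectors dominated by recent updates.* Let $\mathcal I$ consist of at most $w$ consecutive iterations. Let $v$ be any random vector with $|v|\le\sum_{\ell\in\mathcal I}|\Delta_\ell|$. We claim that

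$$\mathbb E\|v\|_A^2\le2\eta\chi\sum_{\ell\in\mathcal I}\hat\Gamma_\ell. \tag{10}$$

List the at most $wm$ samples of these iterations in order. For a sample $i_j$ of iteration $\ell$, put $\psi_j=A^{1/2}\mathbf 1_{i_j}$ and $\gamma_j=\frac\eta m\hat g_{\ell,i_j}$. Since $|v_i|\le\sum_{j:i_j=i}|\gamma_j|$, we can write $A^{1/2}v=\sum_j\sigma_j\gamma_j\psi_j$ with $|\sigma_j|\le1$.

Because the order is fixed, $\psi_j$ is independent of all earlier samples. It satisfies $\|\psi_j\|^2\le\beta$ and $\mathbb E\psi_j\psi_j^\top\preceq LI$. Lemma 2 therefore bounds $\mathbb E\|v\|_A^2$ by

$$\big(\sqrt\beta+\sqrt{wmL}\big)^2\frac{\eta^2}m\sum_{\ell\in\mathcal I}\hat\Gamma_\ell\le2\eta^2\Big(\frac\beta m+wL\Big)\sum_{\ell\in\mathcal I}\hat\Gamma_\ell.$$

This proves (10).

*Step 2: one iteration.* Condition on the earlier batches and write $r=r_t$. The mean of $\Delta_t$ is $-\frac\eta NQ_r\hat g_t$. Splitting into mean and variance, the mean of $\|\Delta_t\|_A^2$ is at most $\eta^2(L+\beta/m)|\hat g_t|_r^2\le\eta\chi|\hat g_t|_r^2$.

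We use

$$2F(a_{t+1})\le2F(a_t)+2g_t^\top\Delta_t+\|\Delta_t\|_A^2$$

and

$$\frac2Ng_t^\top Q_r\hat g_t=|g_t|_r^2+|\hat g_t|_r^2-|g_t-\hat g_t|_r^2.$$

Together with (9), these give

$$V_{t+1}\le V_t-\eta\Gamma_t-\eta(1-\chi)\hat\Gamma_t+\eta L\,\mathbb E\|\hat a_t-a_t\|_A^2.$$

Write $\hat a_t-a_t=cv+v'$, where $|v|\le\sum_{\ell=t-\tau}^{t-1}|\Delta_\ell|$ and $\|v'\|_\infty\le h'$. Then $\|v'\|_A^2\le\zeta:=n^2Lh'^2$. By (10),

$$V_{t+1}\le V_t-\eta\Gamma_t-\eta(1-\chi)\hat\Gamma_t+\kappa\sum_{\ell=t-\tau}^{t-1}\hat\Gamma_\ell+2\eta L\zeta,\qquad \kappa:=4c^2\chi\eta^2L.$$

Define

$$W_t=V_t+\kappa\sum_{\ell=t-\tau}^{t-1}(\ell-t+w)\hat\Gamma_\ell.$$

From $t$ to $t+1$, the sum gains $\tau\hat\Gamma_t$ and loses $\sum_{\ell=t-\tau}^{t-1}\hat\Gamma_\ell$. Since $\kappa\tau\le4c^2\chi^2\eta$ and $1-\chi-4c^2\chi^2=2c\chi^2$, we get

$$W_{t+1}\le W_t-\eta\Gamma_t-2c\chi^2\eta\hat\Gamma_t+2\eta L\zeta. \tag{11}$$

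*Step 3: one window.* Let $t'=t+w$ and $S=\sum_{\ell=t}^{t'-1}\hat\Gamma_\ell$. For $t\le\ell<t'$, inequalities (9) and (10) give

$$\Gamma_\ell\ge\tfrac12\mathbb E|g_{t'}|_{r_\ell}^2-L\,\mathbb E\|a_{t'}-a_\ell\|_A^2\ge\tfrac12\mathbb E|g_{t'}|_{r_\ell}^2-2L\eta\chi S.$$

Sum over $\ell$, using balance and $\eta wL\le\chi$:

$$\sum_{\ell=t}^{t'-1}\Gamma_\ell\ge\frac{\varphi w}{2n}\mathbb E\|g_{t'}\|^2-2\chi^2S\ge\frac{\varphi w\mu}2V_{t'}-2\chi^2S.$$

Put $x=\eta\varphi w\mu$, so that $x\le\chi\le1/5$. Summing (11) over the window gives

$$W_{t'}\le W_t-\frac x2V_{t'}-(2c-2)\chi^2\eta S+2\eta wL\zeta.$$

Now $W_{t'}\le V_{t'}+4c^2\chi^2\eta S$. For $c\ge2$ we have $(c-1)(2c+1)\ge c^2$, and so $2c-2\ge2c^2\chi\ge2c^2x$. Therefore

$$\Big(1+\frac x2\Big)W_{t'}\le W_t+\frac x2Z,\qquad Z:=\frac{4L\zeta}{\varphi\mu}.$$

Since $W_0=V_0$, it follows that $W_{jw}\le(1+x/2)^{-j}V_0+Z$. Take $j=\lfloor T/w\rfloor$ and apply (11) to the remaining iterations:

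$$V_T\le W_T\le(1+x/2)^{-j}V_0+(1+x/2)Z.$$

The claim follows from $e^{x/3}\le1+x/2\le1.1$ and $(j+1)w\ge T$. $\square$

**Proof of Lemma 2.** Fix $u>0$ and set $B_{J+1}=uI$. For $j=J,\dots,1$, define

$$R_j=(B_{j+1}+LI)^{-1},\qquad \nu_j=1+\psi_j^\top R_j\psi_j,\qquad B_j=B_{j+1}+LI-\frac{\psi_j\psi_j^\top}{\nu_j}.$$

The Sherman–Morrison formula gives

$$B_j^{-1}=R_j+R_j\psi_j\psi_j^\top R_j.$$

So every $B_j$ is positive definite, by backward induction. In particular $B_1\succ0$, which says that

$$\sum_j\frac{\psi_j\psi_j^\top}{\nu_j}\preceq(u+JL)I\quad\text{for every outcome}. \tag{12}$$

The matrices $B_{j+1}$ and $R_j$ depend only on $\psi_{j+1},\dots,\psi_J$. Hence they are independent of $\mathcal F_j$, and

$$\mathbb E[B_j^{-1}\mid\psi_{j+1},\dots,\psi_J]\preceq R_j+LR_j^2\preceq B_{j+1}^{-1}.$$

The last step is the scalar inequality $(\lambda+2L)/(\lambda+L)^2\le1/\lambda$, applied to the eigenvalues of $B_{j+1}$. Consequently $\mathbb ER_j\preceq\mathbb EB_{j+1}^{-1}\preceq I/u$, and

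$$\mathbb E[\nu_j\mid\mathcal F_j]=1+\psi_j^\top(\mathbb ER_j)\psi_j\le1+\beta/u. \tag{13}$$

For every unit vector $v$ and every $\sigma\in[-1,1]^J$, Cauchy–Schwarz and (12) give

$$\Big\langle v,\sum_j\sigma_j\gamma_j\psi_j\Big\rangle^2\le\sum_j\nu_j\gamma_j^2\cdot\sum_j\frac{\langle v,\psi_j\rangle^2}{\nu_j}\le(u+JL)\sum_j\nu_j\gamma_j^2.$$

Maximize over $v$ and $\sigma$, and take expectations. Since $\gamma_j$ is $\mathcal F_j$-measurable, (13) yields the constant $(u+JL)(1+\beta/u)$. Choose $u=\sqrt{\beta JL}$. $\square$

**Proof of Lemma 1.** We use three properties of the code.

- It is a bijection from $\mathbb Z$ onto the strings with finitely many ones. Indeed, $u_j$ is the exclusive or of the sign bit and the code bits in positions $j$ and above.
- Consecutive integers have codes that differ in one bit. Passing from $x-1$ to $x$ flips an initial segment of the digits $u_j$, or all digits and the sign when $x=0$.
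- Deleting the lowest $j$ bits of the code of $x$ leaves the code of $\lfloor x/2^j\rfloor$.

Let $j\ge0$ be the least integer for which $X_j=\{\lfloor x/2^j\rfloor:x\in X\}$ has diameter at most 1. The codes of the elements of $X_j$ differ in at most one bit, so every mixture of $X_j$ is one of those codes.

A mixture of $X$ therefore decodes to some $\hat x$ with $\lfloor\hat x/2^j\rfloor=\lfloor x/2^j\rfloor$ for some $x\in X$. Thus $|\hat x-x|\le2^j-1$. If $j=0$, we are done. Otherwise $X_{j-1}$ has diameter at least 2, so $\operatorname{diam}X>2^{j-1}$. $\square$

**Proof of Proposition 1.** Put $x_0=0$. Let $\mathcal I_j$ be the set of positions in which the codes of $x_0,\dots,x_j$ do not all agree. If $\mathcal I_{j+1}=\mathcal I_j$, then the code of $x_{j+1}$ is a mixture of $\{x_0,\dots,x_j\}$. It decodes to $x_{j+1}>(1+\omega)x_j$, which contradicts the bound on the overshoot. So the sets increase strictly, and $b\ge J$.

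For double precision, apply this to the 66 numbers $2^{-1074+32j}$ with $0\le j\le65$. $\square$

**Lemma 3 (The matrix $A$).** *We have $A\succ0$ and $A_{ii}\le k(x_i,x_i)$. For $f=\Phi Pa$ we have $\|f-f^*\|_{\mathcal H}\le\|a-a^*\|_A$. If $\max_r\|C_r-\hat C\|\le\theta$, then $L\le2\theta$ and $\mu\ge\lambda_n/3$.*

*Proof.* The functions $\Phi e_j/(s\lambda_j^{(s)})^{1/2}$ are orthonormal eigenfunctions of $\hat C$. So $\mathcal P:=I-\Phi M\Phi^*$ satisfies

$$\mathcal P^{-1}=\max(I,\hat C/\theta),$$

where the maximum is taken eigenvalue by eigenvalue. In particular, $0\prec\mathcal P\preceq I$.

We have $A=\Phi^*\mathcal P\Phi$ and $\Phi P=\mathcal P\Phi$. Also $KPa^*=y$, so $f-f^*=\mathcal P\Phi(a-a^*)$. The first three claims follow.

Under the last hypothesis, $C_r\preceq\hat C+\theta I\preceq2\theta\mathcal P^{-1}$. Hence $L=\max_r\|\mathcal P^{1/2}C_r\mathcal P^{1/2}\|\le2\theta$.

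Let $C=\Phi\Phi^*/n$, the average of the $C_r$. Then $\mathcal P^{-1}\preceq I+\hat C/\theta\preceq2I+C/\theta$. Therefore

$$\frac An\succeq\frac1n\Phi^*(2I+C/\theta)^{-1}\Phi.$$

The right side has eigenvalues $\lambda_j/(2+\lambda_j/\theta)$, and the smallest is the one with $j=n$. Cauchy interlacing gives $s\theta\ge n\lambda_n$, so $\theta\ge\lambda_n$ and $\mu\ge\lambda_n/3$. $\square$

### A.3 Proof of Theorem 1

We use a theorem of Pólya [18]. If $\pi$ is a real polynomial of degree $t\ge1$ with leading coefficient $\pi_t$, then

$$\operatorname{Leb}\{\eta\in\mathbb R:|\pi(\eta)|\le R\}\le4\Big(\frac R{2|\pi_t|}\Big)^{1/t}. \tag{14}$$

Let $v_t$ and $\hat v_t$ be the means of $\alpha_t-\alpha^*$ and $\hat\alpha_t-\alpha^*$, conditional on reads $1,\dots,t$ all being split. Since $Q^\circ P_r=Q^\circ$, equation (3) gives

$$v_{t+1}=v_t-\frac\eta NP_{r_t}Q_{r_t}K\hat v_t,\qquad \hat v_{t+1}=v_t-\eta T_{r_t}\hat v_t.$$

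By induction, $v_t$ and $\hat v_t$ are polynomials in $\eta$ of degree at most $t$. For $t=jG$, the coefficient of $\eta^t$ in $\hat v_t$ is $\pm z_t$, where

$$z_t=(T_G\cdots T_1)^j\alpha^*.$$

This coefficient does not involve the matrices $M_r$.

Choose a left eigenvector of $T_G\cdots T_1$ for an eigenvalue of largest modulus. Exclude the proper subspace of those $y$ for which this eigenvector annihilates $\alpha^*$. For every other $y$, there is $c_0>0$ with $\|z_t\|\ge c_0\lambda_\circ^t$ for all $t=jG$.

Let $E_R$ be the set of $\eta>0$ with $\sup_t\mathbb E\|\alpha_t-\alpha^*\|^2\le R^2$. Every coordinate of $\hat\alpha_t$ comes from $\alpha_t$ or $\alpha_{t-1}$. The conditioning event has probability $p^t$. So, for $\eta\in E_R$, Jensen's inequality gives

$$p^t\|\hat v_t\|^2\le\mathbb E\|\hat\alpha_t-\alpha^*\|^2\le2R^2.$$

Apply (14) to the polynomial $\langle\hat v_t,z_t\rangle/\|z_t\|$:

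$$\operatorname{Leb}(E_R)\le\frac4{\sqrt p\,\lambda_\circ}\Big(\frac R{\sqrt2\,c_0}\Big)^{1/t}.$$

Let $t\to\infty$, and then take the increasing union over $R$. $\square$

To justify Remark 1, put $C_r^\circ=\Phi Q^\circ Q_r\Phi^*/N$. The products $T_G\cdots T_1$ and $C_G^\circ\cdots C_1^\circ$ have the same nonzero eigenvalues. By the law of large numbers, each $C_r^\circ$ converges in norm, in probability, to the population covariance operator. The spectral radius is continuous on compact operators, and the claim follows.

### A.4 Proof of Theorem 2

For almost every $z$, the binary expansion does not terminate and contains a one followed by six zeros. So we can write $z=B+\delta$, where $B$ is an odd multiple of a power of two $S$, and $0<\delta\le S/64$. Let $W$ be the power of two in $(\eta S/8,\eta S/4]$. Then $h\le W\le S/8$.

Call an update a *crossing* if it moves a coefficient from one of the intervals $[B-W,B)$ and $[B,B+W)$ to the other. We first reach a crossing, and then show that each crossing lets the adversary force the next.

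*Reaching a crossing.* Initially, processor 1 reads the current word, and processor 2 reads the word as it was before the latest update. After each pair of iterations the two coefficients have a common value $v_j$, where $v_0=0$ and

$$v_{j+1}=v_j+\tfrac32\eta(z-v_j)+\tfrac12\eta\big(v_j-h\lfloor v_j/h\rfloor\big).$$

While $v_j<B$, each step is at least $\frac32\eta\delta$. So there is a first $j$ with $v_j<B\le v_{j+1}$.

The step $D=v_{j+1}-v_j$ satisfies $D\le\frac32\eta(\delta+D)+\frac12\eta h$. Since $\eta\le1/2$ and $h\le\delta/2$, this gives $D\le7\eta\delta<W$. Both updates of this pair are therefore crossings.

*Forcing the next crossing.* Suppose the latest update was a crossing. Its old and new values differ in every digit of weight $W,2W,\dots,S$, and they agree in all higher digits. Hence, for any $v\in(-S,S)$, some mixture is read as $B+\hat d$ with $|\hat d-v|<W$.

Let the reader's own coefficient be $B+d$, with $-W\le d<W$. After its update the coefficient is $B+d'$, where

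$$d'=(1-\eta)d-\tfrac12\eta\hat d+\tfrac32\eta\delta.$$

Put $\sigma=1$ if $d<0$, and $\sigma=-1$ otherwise. Choose

$$v=3\delta+\frac2\eta\Big((1-\eta)d-\frac{\sigma W}2\Big).$$

Then $|v|\le3\delta+3W/\eta<S$, so this choice is available. It gives $|d'-\sigma W/2|<\eta W/2\le W/4$, and the update is again a crossing.

By induction, all later updates are crossings. Each coefficient is then below $B=z-\delta$ after every second one of its updates. $\square$

### A.5 Proofs of the corollaries

**Corollary 1.** Put $V_0=\|a^*\|_A^2$. With the stated $h$ and $T$, each term on the right of (6) is at most $\epsilon V_0/2$.

For every $t$, inequality (6) also gives $\mathbb E\|a_t-a^*\|_A^2\le3V_0$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|a_t-a^*\|_A^2\le3TV_0/\delta$ for all $1\le t\le T$. On this event,

$$\frac{\|a_t\|_\infty}h\le\frac{\|a_t\|_A}{h\sqrt{n\mu}}\le39\,\frac L\mu\sqrt{\frac{nT}{\epsilon\delta\varphi}}<2^{b-1}.$$

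All higher code bits therefore stay zero, in every word and every mixture. $\square$

**Corollary 2.** By Lemma 3, the stated $\eta$ satisfies (5), and $\mu\ge\lambda_n/3$. Substitute these into the value of $T$ in Corollary 1. $\square$

The hypothesis of Corollary 2 can be checked for i.i.d. data, with the shards and the Nyström set chosen independently of the data. Let $k$ be continuous, with $\bar\beta=\sup_xk(x,x)<\infty$. Let $\lambda_{q+1}^*>0$ be the $(q+1)$st eigenvalue of the population covariance operator.

By [20, Theorem 7], an empirical covariance from $s$ points is within $2\bar\beta\sqrt{2\xi/s}$ of the population operator with probability at least $1-2e^{-\xi}$. Suppose that

$$N\ge s\ge72\Big(\frac{\bar\beta}{\lambda_{q+1}^*}\Big)^2\ln\frac{2(G+1)}\delta.$$

With probability at least $1-\delta$, the operators $\hat C,C_1,\dots,C_G$ are then all within $\lambda_{q+1}^*/3$ of the population operator. By Weyl's inequality, $\theta\ge2\lambda_{q+1}^*/3\ge\max_r\|C_r-\hat C\|$.

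**Corollary 3.** Each update changes only one of the vectors $a^{(r)}$. Summing (8) over these vectors gives

$$|\hat a_t-a_t|\le3\sum_{\ell=t-\tau}^{t-1}|\Delta_\ell|+4Gh\mathbf 1.$$

Whichever processor acts, its batch is uniform on $\{1,\dots,n\}$ and independent of the past. So the sum $a_t$ satisfies Proposition 2 with the single shard $\{1,\dots,n\}$, with $\varphi=1$, $c=3$ and $h'=4Gh$. $\square$
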